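# ON THE LIMIT LAW OF PPO-CLIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PPO-Clip has been shown to approach stationary points when the action probabilities are smooth, even if the score function is unbounded. We ask how the iterates behave near a limit at which the score does blow up. We answer this for squared (escort) policies on finite MDPs, with capped ratios, noisy unbiased advantages, and a fixed-size batch reused for $K$ steps. The optimality gap after $n$ batches, multiplied by $n$, converges in distribution to an explicit heavy-tailed law. The law is the same for all learning rates $n^{-\beta}$ with $1/2<\beta<1$, and it involves neither the noise level nor the width of the clip. It does depend on whether a lower clip is present. With one, $K$ has no effect on the limit. Without one, the median of the limit decays exponentially in $K$. The learning rate reappears in rare spikes of size $n^{1-2\beta+o(1)}$.

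## 1 INTRODUCTION

Proximal policy optimization (PPO) takes several gradient steps on each batch of data (Schulman et al., 2017). Its variant PPO-Clip ignores a sample while the ratio of its new and old probabilities lies outside a prescribed interval. A user must therefore choose a learning rate, a clip interval, and a number of steps per batch.

Jin, Li & Wang (2024) analyze this algorithm assuming that the probabilities $\pi_\theta(a|s)$, rather than their logarithms, are smooth. The score can then be as large as $\pi_\theta(a|s)^{-1/2}$, and they note that large ratios may occur late in training. Their analysis treats such events as error terms. We ask what these events do to the iterates. *If the score really grows at this rate near the limit point, how is the last iterate distributed, and which of the user's choices affect that distribution?*

Later analyses of PPO-Clip give upper bounds. Döring et al. (2026) prove approximate stationarity with bounded scores, and Su et al. (2026) include a learned critic. Dai, Liu & Wen (2026) bound the last iterate for regularized softmax policies, which stay away from the boundary of the simplex, and obtain exact convergence with growing batches. We know of no limit distribution for PPO-Clip.

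The central limit theorem for stochastic approximation (Fabian, 1968) suggests Gaussian fluctuations and a gap proportional to the learning rate $\epsilon_n$. In our setting this prediction is wrong, and the analysis faces three difficulties. First, the gradient noise keeps a positive variance, but ever rarer samples carry it, so the Lindeberg condition fails. Second, these samples activate the clip however small the learning rate becomes. Third, they move the policy too far for the inner loop to be linearized.

In this work, we prove that with batch size $B$,
$$(1-\gamma)Bn\,\big(V^*-V(\theta_n)\big)\ \Longrightarrow\ \sum_{i\text{ suboptimal}}\Delta_iW_i .$$
Here $\Delta_i$ are the action gaps, and the $W_i$ are independent with an explicit law that has one parameter $\alpha$. We have $\alpha=1/2$ if the ratio is clipped from below and $\alpha=1/(2K)$ if it is not. The gap is thus of exact order $1/n\ll\epsilon_n$ in probability, with no averaging, regularization, or batch growth.

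The law of $W_i$ is not itself new. It describes aging in the trap model of spin-glass dynamics (Bouchaud, 1992; Bovier & Faggionato, 2005) and is tied to the Dynkin–Lamperti renewal theorem (Feller, 1971, Chapter XIV). Our contribution is to show that PPO-Clip creates such traps on its own, and that the clip determines their exponent.

## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESS

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, discount $\gamma\in(0,1)$, and initial distribution $\rho$. Let $V^\pi$ and $A^\pi$ be the value and advantage functions. Let $d^\pi\ge(1-\gamma)\rho$ be the normalized discounted state occupancy. We write $i=(s,a)$ and $\pi(i)=\pi(a|s)$, and put $V(\theta)=\mathbb E_{s\sim\rho}V^{\pi_\theta}(s)$.

Let $\pi^*$ be optimal, with value $V^*$. Define $\Delta_i=-A^{\pi^*}(i)$ and $I=\{i:\Delta_i>0\}$. The performance difference lemma (Kakade & Langford, 2002) gives
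$$V^*-V(\theta)=\frac1{1-\gamma}\sum_{i=(s,a)\in I}d^{\pi_\theta}(s)\,\pi_\theta(i)\,\Delta_i. \tag{1}$$

### 2.2 POLICY GRADIENT

We use the squared policy $\pi_\theta(a|s)=\theta_{s,a}^2/\|\theta_s\|^2$, which is the escort policy of Mei et al. (2020) with exponent two. It satisfies
$$\frac{\partial\pi_\theta(a'|s)}{\partial\theta_{s,a}}=\frac{2\theta_{s,a}}{\|\theta_s\|^2}\big(\mathbf 1_{a=a'}-\pi_\theta(a'|s)\big),\qquad \frac{\partial V}{\partial\theta_{s,a}}=\frac{2d^{\pi_\theta}(s)\,\theta_{s,a}A^{\pi_\theta}(s,a)}{(1-\gamma)\|\theta_s\|^2}. \tag{2}$$

These gradients are orthogonal to $\theta_s$, so gradient steps never decrease $\|\theta_s\|$. We start with $\|\theta_s\|\ge1$. On the unvisited region $\|\theta_s\|<1/2$ we interpolate smoothly to the uniform policy. Each $\pi_\theta(i)$ is then globally $L$-smooth for some $L$, as Jin et al. require, and $\nabla V$ is bounded and Lipschitz.

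Smoothness implies $\|\nabla\pi_\theta(i)\|^2\le2L\pi_\theta(i)$ (Jin et al., 2024, Lemma A.1). The squared policy attains this order, since $\|\nabla\pi_\theta(i)\|^2=4\pi_\theta(i)(1-\pi_\theta(i))/\|\theta_s\|^2$.

With exact gradients, this parametrization converges linearly (Liu, Chen & Wei, 2023). For exact softmax gradients, Wang et al. (2025) identify the leading term of the error. Labbi et al. (2026) give stochastic last-iterate bounds for other, regularized parametrizations.

### 2.3 PROXIMAL POLICY OPTIMIZATION WITH CLIPPED SURROGATE OBJECTIVE

Let $r$ be the probability ratio of a sample and $\tilde A$ its advantage estimate. We allow any surrogate whose gradient is
$$\mathbf 1\{\ell_\pm\le r\le u_\pm\}\,\tilde A\,\nabla r,\qquad 0\le\ell_\pm<1<u_\pm<\infty,$$
where the subscript is the sign of $\tilde A$. With clip range $\delta$, this includes the following.

| Surrogate | $[\ell_+,u_+]$ | $[\ell_-,u_-]$ |
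|---|---|---|
| $\min\{r,\mathrm{clip}(r)\}\tilde A$, as in Equation (2) of Jin et al. | $[0,1+\delta]$ | $[0,1+\delta]$ |
| $\mathrm{clip}(r)\tilde A$, as in their proofs and in Döring et al. | $[1-\delta,1+\delta]$ | $[1-\delta,1+\delta]$ |
| Dual-clip PPO with cap $u$ (Ye et al., 2020) | $[0,1+\delta]$ | $[1-\delta,u]$ |

The objective of Schulman et al. is the last row with $u=\infty$. We cover every finite cap. The uncapped objective is covered only for $K=1$, where all variants agree.

## 3 SETTING AND RESULTS

### 3.1 FORMULATION

Fix $B,K\ge1$ and write $\pi_n=\pi_{\theta_n}$. At iteration $n$, sample $i_1,\dots,i_B$ independently from $d^{\pi_n}(s)\pi_n(a|s)$, together with advantage estimates $\tilde A_1,\dots,\tilde A_B$.

**PPO-Clip:**
$$\theta_{n,k+1}=\theta_{n,k}+\frac{\epsilon_n}B\sum_{j=1}^B\chi_{j,k}\,\tilde A_j\frac{\nabla\pi_{\theta_{n,k}}(i_j)}{\pi_n(i_j)}\quad(0\le k<K),\qquad \theta_{n,0}=\theta_n,\quad\theta_{n+1}=\theta_{n,K}. \tag{3}$$

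Here $\chi_{j,k}$ is the indicator of Section 2.3 at $r_{j,k}=\pi_{\theta_{n,k}}(i_j)/\pi_n(i_j)$. Let $\mathcal F_n$ be the history before batch $n$, let $\mathbb E_n=\mathbb E(\cdot|\mathcal F_n)$, and let $G_n=V^*-V(\theta_n)$. Define
$$\alpha=\begin{cases}1/2,&\ell_->0,\\ 1/(2K),&\ell_-=0.\end{cases}$$

A pair $i=(s,a)$ is *drawn* at $n$ if it appears in batch $n$. When $i$ is understood, we write
$$p_n=\pi_n(i),\qquad q_n=\mathbb P(i\text{ is drawn at }n\mid\mathcal F_n),\qquad N_n=\|(\theta_n)_s\|^2,\qquad \mu_i=Bd^{\pi^*}(s).$$
We also put $\hat p_n=p_{l+1}$, where $l<n$ is the latest draw of $i$, with $l=0$ if there is none.

Positive constants $c,C$ may change from line to line and never depend on the iteration. They may depend on the cutoffs $M,\Lambda$ below, except in Lemma 3.2 and the proof of Theorem 3.1, where subscripts show this dependence.

### 3.2 ASSUMPTIONS

The following three assumptions hold throughout. The first concerns the MDP and the initialization.

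**Assumption 3.1.** *The distribution $\rho$ has full support, and each state has a unique optimal action. The initial parameter is deterministic, has no zero coordinate, and satisfies $\|(\theta_1)_s\|\ge1$ for all $s$.*

The norm condition is a normalization, since rescaling $\theta$ amounts to rescaling the learning rate. The second assumption concerns the advantage estimates.

**Assumption 3.2.** *Given $\mathcal F_n$ and the sampled pairs, the $\tilde A_j$ are independent, with densities $f(\cdot|i_j,\pi_n)$ and means $A^{\pi_n}(i_j)$. The function $f(z|i,\pi)$ is continuous in $(z,\pi)$ and vanishes for $z$ outside a fixed bounded interval. Moreover, $f(0|i,\pi^*)>0$ for $i\in I$.*

The last condition means that the estimate for a suboptimal action can have either sign. One example is the true advantage plus centered noise with a sufficiently wide triangular density.

**Assumption 3.3.** *The sequence $\epsilon_n$ is nonincreasing, $\sum_n\epsilon_n^2<\infty$, $n\epsilon_n\to\infty$, and $\sup_n\epsilon_n/\epsilon_{2n}<\infty$.*

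This includes $\epsilon_n=cn^{-\beta}$ for all $c>0$ and $\beta\in(1/2,1)$. It implies $n\epsilon_n^2\to0$.

### 3.3 RESULTS

Our key lemma says that a probability is nearly frozen between draws, and describes its jump at a draw.

**Lemma 3.1.** *Fix any pair $i$.*

*(i) Almost surely, $i$ is drawn infinitely often and $p_n/\hat p_n\to1$.*

*(ii) Fix $M,\Lambda\ge1$. Suppose $n$ is large, $N_n\le M$, and $p_n\le\Lambda\epsilon_n$. Call a draw clean if $i$ appears once and all other samples have $\pi_n(i_j)>\Lambda\epsilon_n$. Given $\mathcal F_n$, a draw is clean with probability $1-O(\epsilon_n)$. For a clean draw with estimate $\tilde A$, put*
$$y=1+\frac{2\epsilon_n\tilde A}{BN_np_n}.$$
*There are constants $0<y_0<1<y_1$ such that*
$$\begin{aligned}(p_{n+1}/p_n)^{1/(2k)}&=|y|+O(\epsilon_n)\ \text{ for some }k\in\{1,\dots,K\}&&\text{if }|y|\le y_1,\\ p_{n+1}&\ge\min\{p_ny^2/y_1,\ c\}&&\text{if }|y|\ge y_1.\end{aligned} \tag{4}$$
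*If $|y|\le y_0$, then $1/(2k)=\alpha$.*

The proof is in Appendix A.2. We first explain informally why the lemma leads to a limit law.

**Step 1**: Since $p_n$ is frozen between draws, a value $p$ persists for about $1/p$ iterations. Small values are traps. The trap occupied at time $n$ typically lasts for a time of order $n$, so $p_n$ is of order $1/n$.

**Step 2**: For $B=K=1$, a draw sends $x=\theta_i/\sqrt{2\epsilon_n}$ approximately to $x+\tilde A/x$. This is a random version of Boole's map $x\mapsto x-1/x$ (Adler & Weiss, 1973). A deep trap is entered when the step nearly cancels $\theta_i$, that is, when $y\approx0$.

**Step 3**: A lower clip stops the inner loop after one cancellation, leaving $py^2$. Without it, the cancellation is repeated $K$ times, leaving $py^{2K}$. The chance of landing below a small level $t$ is therefore proportional to $t^\alpha$. The learning rate and the noise affect the constant of proportionality. That constant drops out, because almost all time is spent in traps.

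Two more lemmas make this rigorous. Given $M,\kappa,n_1$, let $\sigma$ be the first $m\ge n_1$ at which one of the following fails:
$$\max_s\|(\theta_m)_s\|^2\le M,\qquad\|\pi_m-\pi^*\|_\infty\le\kappa,\qquad|p_m/\hat p_m-1|\le\kappa\ \text{ for all }i\in I.$$

**Lemma 3.2.** *Almost surely, $\pi_n\to\pi^*$ and $\sup_n\|\theta_n\|<\infty$. Fix $M$ and a large $\Lambda$. If $\kappa$ is small enough and $n_1$ is large enough, then for $i\in I$ and $m\ge n_1$:*

*(a) $\limsup_{l\to\infty}\mathbb E[G_l\mathbf 1_{\sigma>l}]/\epsilon_l\le C_M$;*

*(b) if $p_m>\Lambda\epsilon_m$, then $\mathbb E_m[\mathbf 1_{\rm draw}/p_{m+1}]\le C$;*

*(c) $\mathbb E\sum_{m\le l<\min(2m,\sigma)}q_l\mathbf 1\{p_l\le\Lambda\epsilon_m\}\le C_{M,\Lambda}(m\epsilon_m)^\alpha$.*

Next we construct test functions. For a smooth $\psi\ge0$ with compact support in $(1,\infty)$, define
$$g(t)=\int_0^\infty\psi(t+x)x^{\alpha-1}dx,\qquad\Phi(t,w)=\int_0^\infty g(t+x)we^{-wx}dx,\qquad v(t,w)=\Phi(t,w)-g(t).$$

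**Lemma 3.3.** *For $t\in[0,1]$, we have $\partial_t\Phi=wv$, $|\Phi|+|\partial_t^2\Phi|\le C$, and $|v|\le C/(1+w)$. If $m<n$, $m$ is large, $N_m\le M$, and $p_m\le\Lambda\epsilon_m$, then*
$$\big|\mathbb E_m[v(t,n\mu_ip_{m+1})\mid\text{draw}]\big|\le C\epsilon_m+(n\epsilon_m)^{-\alpha}\omega(n\epsilon_m). \tag{5}$$
*Here $\omega$ is a deterministic nonincreasing function, depending on $M,\Lambda,\psi$, that tends to zero at infinity.*

Let $\mathcal W_\alpha$ be the law of $X/U$, where $X\sim\mathrm{Gamma}(\alpha,1)$ and $U\sim\mathrm{Beta}(1-\alpha,\alpha)$ are independent.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, the iterates of PPO-Clip (3) satisfy*
$$\big(n\mu_i\pi_n(i)\big)_{i\in I}\Longrightarrow(W_i)_{i\in I},\qquad(1-\gamma)Bn\,G_n\Longrightarrow\sum_{i\in I}\Delta_iW_i,$$
*where the $W_i$ are independent with law $\mathcal W_\alpha$. The same holds conditionally on any event of positive probability determined by the run.*

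*Proof.* Fix $J\subseteq I$, functions $\psi_i$ for $i\in J$, and an event $E\in\mathcal F_{n_0}$. Take $n_1\ge n_0$. For $n_1\le m\le n$, put
$$X^i_m=\Phi_i(m/n,\,n\mu_i\hat p_m),\qquad X_m=\prod_{i\in J}X_m^i.$$
We show that $X_m$ is nearly a martingale. With $t=(m+1)/n$ and $w=n\mu_i\hat p_m$,
$$X^i_{m+1}-X^i_m=\frac wn\,v_i(t,w)+O(n^{-2})+H^i,\qquad H^i=\mathbf 1_{\rm draw}\big[v_i(t,n\mu_ip_{m+1})-v_i(t,w)\big].$$

Work on $\{m<\sigma\}$, where $q_m=(1+O(\kappa))w/n$ and $q_m\le B\kappa$. Call $i$ *high* if $p_m>\Lambda\epsilon_m$ and *low* otherwise. If $i$ is high, then Lemma 3.2(b) and the bound on $v_i$ give $\mathbb E_m|H^i|\le C/n$. If $i$ is low, then $-q_mv_i(t,w)$ cancels the first term up to $C\kappa/n$, and (5) controls the rest.

Expanding the product also produces cross terms. For $i\ne i'$, their conditional means are at most $Cn^{-2}+C\kappa/n+C\,\mathbb E_m|H^iH^{i'}|$. The last expectation is at most $C/n$ if either pair is high. If both are low, a common draw is not clean, so it is at most $C_{M,\Lambda}\epsilon_mq_m$. Altogether,
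$$|\mathbb E_mX_{m+1}-X_m|\le\frac{C\kappa}n+\frac C{n^2}+\sum_{i\text{ high}}\frac Cn+C_{M,\Lambda}\sum_{i\text{ low}}q_m\big(\epsilon_m+(n\epsilon_m)^{-\alpha}\omega(n\epsilon_n)\big).$$

Sum over $n_1\le m<\min(n,\sigma)$ and take expectations. By (1), Lemma 3.2(a), and Markov's inequality, the high terms contribute at most $C_M/\Lambda+o(1)$. For the low terms, apply Lemma 3.2(c) to the blocks starting at $m=2^jn_1\le n$. Since $\epsilon_m\le m^{-1/2}$ and $\alpha\le1/2$, they contribute at most
$$C_{M,\Lambda}\sum_{m=2^jn_1\le n}\Big(\epsilon_m(m\epsilon_m)^\alpha+(m/n)^\alpha\omega(n\epsilon_n)\Big)\le C_{M,\Lambda}\,n_1^{-1/4}+o(1).$$

By Lemma A.1, $\hat p_{n_1}>0$, so $X_{n_1}\to\prod_{i\in J}g_i(0)$ as $n\to\infty$. Therefore
$$\limsup_n\Big|\mathbb E[\mathbf 1_EX_n]-\mathbb P(E)\prod_{i\in J}g_i(0)\Big|\le C\,\mathbb P(\sigma<\infty)+C\kappa+\frac{C_M}\Lambda+C_{M,\Lambda}\,n_1^{-1/4}.$$
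Let $n_1\to\infty$, $\kappa\to0$, $\Lambda\to\infty$, and $M\to\infty$, in this order. By Lemmas 3.1(i) and 3.2, the right side tends to zero.

Now let $\mathbb P(E)>0$. Let $\nu$ be a subsequential limit, on the compact space $[0,\infty]^I$, of the law of $(n\mu_i\hat p_n)_{i\in I}$ given $E$. The function $\Phi_i(1,\cdot)$ is continuous on $[0,\infty]$, with end values $0$ and $g_i(1)$. Hence $\int\prod_{i\in J}\Phi_i(1,w_i)\,d\nu=\prod_{i\in J}g_i(0)$.

For $\lambda_i>0$, let $\psi_i(x)$ increase to $\lambda_i^\alpha e^{-\lambda_i(x-1)}\mathbf 1_{x>1}/\Gamma(\alpha)$. Then $g_i(t)$ increases to $e^{-\lambda_i(t-1)}$ for $t\ge1$, and monotone convergence gives
$$\int\prod_{i\in J}\frac{w_i}{w_i+\lambda_i}\,d\nu=\prod_{i\in J}\frac1{\Gamma(\alpha)}\int_0^\infty e^{-z}(\lambda_i+z)^{\alpha-1}dz. \tag{6}$$
By partial fractions and the Stone–Weierstrass theorem, the constants and the functions $w/(w+\lambda)$ span a dense subspace of $C[0,\infty]$. So (6), for all $J$, determines $\nu$.

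For $W\sim\mathcal W_\alpha$, conditioning on $U$ gives
$$\mathbb E[We^{-xW}]=\int_0^1\frac{\alpha(1-u)^{\alpha-1}(u+x)^{-\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)}du=\frac{x^{-\alpha}}{\Gamma(\alpha)\Gamma(1-\alpha)(1+x)}.$$
Integrate against $e^{-\lambda x}dx$ and write $(1+x)^{-1}=\int_0^\infty e^{-z(1+x)}dz$. This shows that $\mathbb E[W/(W+\lambda)]$ equals the corresponding factor in (6). Thus $\nu=\mathcal W_\alpha^{\otimes I}$.

Lemma 3.1(i) lets us replace $\hat p_n$ by $p_n$. Equation (1) and $d^{\pi_n}\to d^{\pi^*}$ then give the claim for $G_n$. General events follow by approximating them by events in $\bigcup_n\mathcal F_n$. $\square$

The law $\mathcal W_\alpha$ has infinite mean, since $\mathbb E[1/U]=\infty$. Hence $n\mathbb EG_n\to\infty$, and no bound on the expected gap can reveal the typical rate $1/n$.

The theorem also says when sample reuse helps asymptotically. The two surrogates that appear in Jin et al. give opposite answers.

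**Corollary 3.1.** *If $\ell_->0$, the limit law of $nG_n$ is the same for every $K$, and equals that of one-step policy gradient. If $\ell_-=0$, the median of the limit law is $4^{-K/|I|+o(K)}$ as $K\to\infty$.*

*Proof.* In the first case $\alpha=1/2$ for every $K$. In the second, let $\alpha=1/(2K)\to0$. Then $U\to1$ in probability, and $\mathbb P(X^\alpha\le x)\to x$ for $0<x<1$. So $(\sum_i\Delta_iW_i)^\alpha$ converges in law to the maximum of $|I|$ independent uniform variables, whose median is $2^{-1/|I|}$. $\square$

The learning rate does control the worst moments of a run, because leaving a deep trap produces a large jump.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, almost surely,*
$$\liminf_{n\to\infty}nG_n=0,\qquad\limsup_{n\to\infty}\frac{G_n}{n\epsilon_n^2}=\infty,\qquad\lim_{n\to\infty}\frac{G_n}{n\epsilon_n^2\log^2n}=0.$$

For $\epsilon_n=n^{-\beta}$, the spikes have size $n^{1-2\beta+o(1)}$. Their decay becomes arbitrarily slow as $\beta$ approaches the Robbins–Monro boundary $1/2$, while the typical gap remains of order $1/n$. The proof is in Appendix A.5.

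## 4 CONCLUSION AND FUTURE WORKS

We determined the limit distribution of PPO-Clip for a policy class whose score grows as fast as smoothness permits. The distribution depends on the problem only through the discount and the action gaps. It depends on the algorithm only through the batch size and the exponent $\alpha$. A lower clip removes the entire effect of reusing a batch on this limit.

Our results are asymptotic and tabular, and we do not bound how long the limit takes to emerge. We have not treated the uncapped objective with $K\ge2$. Nor have we treated noiseless advantages, where the mixing of Boole's map would have to replace Assumption 3.2. With shared parameters, a jump of one action can release another from its trap, and a different law may appear.

## A APPENDIX

### A.1 AUXILIARY LEMMAS

We use two standard facts.

- **Conditional Borel–Cantelli lemma.** Almost surely, events $E_n\in\mathcal F_{n+1}$ occur infinitely often exactly when $\sum_n\mathbb P(E_n|\mathcal F_n)=\infty$. Mei et al. (2023) also use it to track how often policy gradient samples an action.
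- **Hájek–Rényi–Chow inequality** (Chow, 1960). For a martingale $Y_m$ starting at zero and a deterministic nondecreasing sequence $h_m>0$, we have $\mathbb P(\exists m:|Y_m|\ge h_m)\le\sum_m\mathbb E(Y_m-Y_{m-1})^2/h_m^2$.

For iteration $n$, put $Z=\sum_j1/\pi_n(i_j)$ and $D=\sum_k\|\theta_{n,k+1}-\theta_{n,k}\|$. Note that $\mathbb E_nZ\le B|\mathcal A|$. The next lemma adapts the gradient decomposition of Jin et al. to a reused finite batch.

**Lemma A.1.** *Almost surely, no coordinate of any $\theta_n$ vanishes. Moreover,*
$$D\le C\epsilon_n\sqrt Z,\qquad|\sqrt{r_{j,k}}-1|\le C\epsilon_nZ, \tag{7}$$
$$\mathbb E_n(\theta_{n+1}-\theta_n)=K(1-\gamma)\epsilon_n\nabla V(\theta_n)+O(\epsilon_n^{3/2}), \tag{8}$$
$$\mathbb E_nG_{n+1}\le G_n-c\epsilon_n\|\nabla V(\theta_n)\|^2+C\epsilon_n^2. \tag{9}$$
*Almost surely, $\theta_n$ is bounded, $\theta_{n+1}-\theta_n\to0$, and $\nabla V(\theta_n)\to0$.*

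*Proof.* Fix $\theta_n$, the sampled pairs, and a pattern of indicators. Each coordinate of $\theta_{n+1}$ is then a rational function of $(\tilde A_j)_j$ that equals the old coordinate at the origin. If the old coordinate is nonzero, the zero set of this function is Lebesgue null. There are finitely many patterns, so the first claim follows by induction.

An unclipped sample has $\|\nabla\pi_{\theta_{n,k}}(i_j)\|\le C\sqrt{\pi_n(i_j)}$, which bounds $D$. Since $\sqrt{\pi_\theta(i)}$ is Lipschitz in $\theta$, the second bound in (7) follows.

We also have
$$\|\chi_{j,k}\nabla\pi_{\theta_{n,k}}(i_j)-\nabla\pi_{\theta_n}(i_j)\|\le C\sqrt{\pi_n(i_j)}\,\min\{1,\epsilon_nZ\}.$$
If $\chi_{j,k}=1$, the left side is at most $\min\{LD,C\sqrt{\pi_n(i_j)}\}$, which suffices because $Z\pi_n(i_j)\ge1$. If $\chi_{j,k}=0$, then (7) forces $\epsilon_nZ\ge c$. Thus each inner step differs from the first by at most
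$$C\epsilon_n\sqrt Z\min\{1,\epsilon_nZ\}\le C\epsilon_n^{3/2}Z.$$
The first step has mean $(1-\gamma)\epsilon_n\nabla V(\theta_n)$, which proves (8). Smoothness of $V$, the bound $\mathbb E_nD^2\le C\epsilon_n^2$, and Young's inequality give (9).

The values $D^2$ are almost surely summable over $n$. By orthogonality, an iteration increases $\|\theta\|^2$ by at most $D^2$. So $\theta_n$ is bounded and its increments vanish.

The last claim follows by the argument of Bertsekas & Tsitsiklis (2000). By (9), $\sum_n\epsilon_n\|\nabla V(\theta_n)\|^2<\infty$ almost surely. The martingale part of $\theta_n$ converges, and its drift per iteration is $O(\epsilon_n)$. So if $\|\nabla V(\theta_n)\|\ge2\eta$ at a late time, the norm stays above $\eta$ over an interval on which the learning rates sum to at least $c\eta$. This can happen only finitely often. $\square$

### A.2 PROOF OF LEMMA 3.1

Write $\epsilon=\epsilon_n$, $p=p_n$, and $N^{(k)}=\|(\theta_{n,k})_s\|^2$. By (2), inner step $k$ multiplies $\theta_i$ by $1+a_k-b_k$, where
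$$a_k=\frac{2\epsilon}{BN^{(k)}p}\sum_{j:\,i_j=i}\chi_{j,k}\tilde A_j,\qquad b_k=\frac{2\epsilon}{BN^{(k)}}\sum_{j:\,s_j=s}\chi_{j,k}r_{j,k}\tilde A_j=O(\epsilon). \tag{10}$$
Here $s_j$ is the state of $i_j$.

*(i)* We have $\mathbb E_nb_0=0$, because $\sum_a\pi_n(a|s)A^{\pi_n}(s,a)=0$. Also $|\chi_{j,k}r_{j,k}-1|\le C|\sqrt{r_{j,k}}-1|$ and $N^{(k)}-N^{(0)}\le D^2$. So (7) gives $|b_k-b_0|\le C\epsilon^2Z$.

For large $n$, the variable $U_n=\sum_k\log(1-b_k)$ therefore satisfies $|U_n|\le C\epsilon$ and $|\mathbb E_nU_n|\le C\epsilon^2$. Hence $\sum_nU_n$ converges almost surely. When $i$ is not drawn,
$$\log p_{n+1}-\log p_n=2U_n-(\log N_{n+1}-\log N_n),$$
and the right side is the general term of a convergent series.

If $i$ were drawn finitely often, $p_n$ would have a positive limit. This contradicts the conditional Borel–Cantelli lemma, since $q_n\ge cp_n$. The Cauchy criterion now gives $p_n/\hat p_n\to1$.

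*(ii)* A sample has $\pi_n(i_j)\le\Lambda\epsilon$ with probability at most $|\mathcal A|\Lambda\epsilon$. So a draw that is not clean has probability at most $B^2p|\mathcal A|\Lambda\epsilon=O(\epsilon q_n)$.

On a clean draw, let $r_k$ and $\chi_k$ be the ratio and indicator of $i$. Then $a_k=\chi_k(y-1)N^{(0)}/N^{(k)}$, and
$$r_{k+1}=r_k(1+a_k-b_k)^2\frac{N^{(k)}}{N^{(k+1)}},\qquad0\le N^{(k+1)}-N^{(k)}\le C\big(\chi_k\,p\,(y-1)^2+\epsilon\big).$$
The second bound holds because sample $j$ moves $\theta$ by at most $C\epsilon\chi_{j,k}|\tilde A_j|/\sqrt{\pi_n(i_j)}$. In particular, a step with $\chi_k=0$ multiplies the ratio by $1+O(\epsilon)$. We always have $\chi_0=1$.

For $|y|\ge1$, these formulas give $r_1\ge c_*\min\{y^2,1/p\}$ for a constant $c_*\in(0,1)$. Choose $y_1\ge2/c_*$ with $c_*y_1^2>2\max(u_+,u_-)$. If $|y|\ge y_1$ and $n$ is large, the sample is clipped at all later steps. Then $r_K\ge r_1/2$, which is the second line of (4).

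If $|y|\le y_1$, then $N^{(k)}/N^{(0)}=1+O(\epsilon)$ for all $k$. Each unclipped step multiplies $\sqrt r$ by $|y|+O(\epsilon)$. Taking a geometric mean gives the first line of (4), with $k$ the number of unclipped steps.

Finally, take $y_0=1/2$ if $\ell_-=0$ and $y_0=\sqrt{\ell_-}/2$ otherwise. If $|y|\le y_0$, then $\tilde A<0$. When $\ell_->0$, the ratio falls below $\ell_-$ at the first step and stays there, so $k=1$. When $\ell_-=0$, it stays in $[0,1]$, so $k=K$. $\square$

### A.3 PROOF OF LEMMA 3.2

**Convergence.** By Lemma A.1 and (2), $\pi_n(i)A^{\pi_n}(i)^2\to0$ for every $i$. Every limit point of $\pi_n$ thus has zero advantage on its support, and so shares its value vector with a deterministic policy. There are finitely many such vectors, and $\pi_{n+1}-\pi_n\to0$. Hence $V^{\pi_n}$ and $A^{\pi_n}$ converge.

If all limiting advantages are nonpositive, every limit point is optimal and $\pi_n\to\pi^*$. It therefore suffices to show, for all $i,\eta,M,n_0$, that the following event is null:
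$$E=\{p_n\to0,\text{ and }A^{\pi_n}(i)\ge\eta,\ N_n\le M\text{ for all }n\ge n_0\}.$$

Suppose $n\ge n_0$ and $p_n\ge\Lambda\epsilon_n$. Then $x=|(\theta_n)_i|\ge\sqrt{\Lambda\epsilon_n}$, and by symmetry we may take $(\theta_n)_i>0$. Stop when this coordinate drops below $x/2$ or one of the inequalities defining $E$ fails. For large $\Lambda$, (2) and (8) show that its drift at each time $m$ before stopping is at least $cx\epsilon_m$.

To drop below $x/2$ at time $m$, its martingale part must reach size $x(1/2+cS_m)$, where $S_m=\sum_{n\le l<m}\epsilon_l$. By the Hájek–Rényi–Chow inequality, this has conditional probability at most
$$\sum_{m\ge n}\frac{C\epsilon_m^2}{x^2(1/2+cS_{m+1})^2}\le\frac{C\epsilon_n}{x^2}\le\frac C\Lambda,$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ large. Then $\mathbb P(E|\mathcal F_n)\le1/2$ whenever $p_n\ge\Lambda\epsilon_n$. By Lévy's zero–one law, $p_n<\Lambda\epsilon_n$ eventually, almost surely on $E$.

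Now consider a late draw with $p_n\le\Lambda\epsilon_n$, $N_n\le M$, and $A^{\pi_n}(i)\ge\eta$. With conditional probability at least $c$, it is clean and has $\tilde A\ge\eta/2$. In that case $y\ge1+c\epsilon_n/p_n$, and (4) gives $p_{n+1}\ge p_n+c\epsilon_n$.

There are infinitely many draws, so on $E$ arbitrarily long runs of such draws occur arbitrarily late, almost surely. Between draws, $p_n/\epsilon_n$ is multiplied by at least $1-o(1)$. A long enough run thus takes $p_n/\epsilon_n$ above $\Lambda$. Hence $\mathbb P(E)=0$.

**(a)** For $n_1\le m<\sigma$ and small $\kappa$, we have $|A^{\pi_m}(i)|\ge\Delta_i/2$ on $I$. So (1) and (2) give $\|\nabla V(\theta_m)\|^2\ge c_MG_m$. By (9), the numbers $e_m=\mathbb E[G_m\mathbf 1_{\sigma>m}]$ satisfy
$$e_{m+1}\le(1-c_M\epsilon_m)e_m+C\epsilon_m^2.$$
Iterating from $m'=\lceil m/2\rceil$ and using Assumption 3.3 gives $e_m/\epsilon_m\le o(1)\,e_{m'}/\epsilon_{m'}+C_M$. Thus $e_m/\epsilon_m$ is bounded, and its upper limit is at most $C_M$.

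**(b)** If $p_m>\Lambda\epsilon_m$, then $|a_k|\le C/\Lambda$ in (10). For large $\Lambda$ and $m$, it follows that
$$p_{m+1}\ge\frac{p_mN_m}{2N_{m+1}}\ge\frac{p_m}{2(1+D^2)}. \tag{11}$$
Hence $\mathbb E_m[\mathbf 1_{\rm draw}/p_{m+1}]\le2(q_m+C\epsilon_m^2)/p_m\le C$.

**(c)** Put $\epsilon=\epsilon_m$, and consider only draws of $i$ at times $m\le l<\min(2m,\sigma)$. The *height* of such a draw is $p_l/\epsilon$. Call the draw *low* if its height is at most $\Lambda$. The quantity in (c) is the expected number of low draws.

Since $\epsilon_l\ge c\epsilon$, Lemma 3.1(ii) applies to low draws, with a larger cutoff. The height of the next draw is within a factor $1\pm\kappa$ of $p_{l+1}/\epsilon$. For small $\kappa$, Assumption 3.2 gives $f(\cdot|i,\pi_l)\ge c$ on a fixed interval $[-z_0,z_0]$. Choose $h\in(0,\Lambda)$ so that, at heights at most $h$, $|y|\le1$ implies $|\tilde A|\le z_0$.

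Starting from any low draw, we steer the pair into a trap in three stages.

1. The density of $y$ is at most $Cp_l/\epsilon$. So with probability at least $1/2$, the draw is clean and $|y|\ge c\epsilon/p_l\ge c/\Lambda$. Then (4) gives $p_{l+1}\ge c\epsilon$. By (11), a draw that is not low leaves a probability of at least $\Lambda\epsilon/(2M)$, unless $\sigma$ is reached. So the next low draw has height at least a constant $c_1$.

2. At a height in $[h,\Lambda]$, with probability at least $c$ the draw is clean and $y\in[1/2,1-c_2]$. Indeed, it suffices that $\tilde A$ lie in a fixed small negative interval inside $[-z_0,0)$. For $\kappa\le c_2/2$, (4) shows that the height is then multiplied by a factor in $[c_3,1-c_2/2]$. After a bounded number of such draws, the height lies in $[c_4,h]$.

3. At a height in $[c_4,h]$, the density of $y$ is at least $c$ on $[-1,1]$. With probability at least $c(m\epsilon)^{-\alpha}$, the draw is clean and $|y|\le(m\epsilon)^{-\alpha}\le y_0$. Since $\epsilon=o((m\epsilon)^{-\alpha})$, (4) gives $p_{l+1}\le C/m$. With probability at least $(1-C/m)^m\ge c$, no further draw occurs before $\min(2m,\sigma)$.

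So there is a constant $L_0$ such that each low draw is followed by fewer than $L_0$ further low draws with conditional probability at least $c(m\epsilon)^{-\alpha}$. The conclusion also holds if the draws end before the stages are complete. The number of low draws is therefore dominated by $L_0$ times a geometric variable of mean $C(m\epsilon)^\alpha$. $\square$

### A.4 PROOF OF LEMMA 3.3

The function $g$ is smooth on $[0,\infty)$ and vanishes for large $t$. Integration by parts gives $v(t,w)=\int_0^\infty g'(t+x)e^{-wx}dx$. This yields $\partial_t\Phi=wv$, the stated bounds, and $\int_0^\infty|\partial_wv|\,dw\le\int_0^\infty|g'|$.

For $t\in[0,1]$, Fubini's theorem and the beta integral give
$$\int_0^\infty v(t,w)w^{\alpha-1}dw=\Gamma(\alpha)\int_0^\infty g'(t+x)x^{-\alpha}dx=-\Gamma(\alpha)^2\Gamma(1-\alpha)\psi(t)=0.$$
Thus the even function $F(z)=v(t,|z|^{1/\alpha})$ has $\int_{\mathbb R}F=0$. Uniformly in $t$, it has bounded variation and satisfies $|F(z)|\le C/(1+z^2)$.

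Write $\epsilon=\epsilon_m$, $w=n\mu_ip_m$, and $x=BN_mp_m/(2\epsilon)$. Then $x\le C$ and $x/w\le C/(n\epsilon)$. Draws that are not clean contribute $O(\epsilon)$ to (5). On a clean draw, $y$ has density
$$\varphi(y)=xf\big(x(y-1)\,\big|\,i,\pi_m\big)\le Cx.$$

For $|y|>y_0$, (4) gives $n\mu_ip_{m+1}\ge c\min\{wy^2,n\}$. This range contributes $O(x/w+1/n)=O(1/(n\epsilon))$.

For $|y|\le y_0$, (4) gives $v(t,n\mu_ip_{m+1})=F(w^\alpha(y+O(\epsilon)))$. Any function $R$ of bounded variation satisfies
$$\int\sup_{|e|\le\eta}|R(y+e)-R(y)|\,dy\le2\eta\,\mathrm{TV}(R).$$
Total variation is unchanged by rescaling the argument, so removing the $O(\epsilon)$ shift costs $O(\epsilon)$. Extending the integral to all $y$ costs $O(x/w)$, since $|F(w^\alpha y)|\le C/(w|y|^{1/\alpha})$.

Let $\omega_f$ be a bounded modulus of continuity shared by all the densities $f(\cdot|i,\pi)$. It exists because the set of policies is compact. Put $\eta=xw^{-\alpha}=x^{1-\alpha}(x/w)^\alpha\le C(n\epsilon)^{-\alpha}$. Since $\int F=0$, the remaining term satisfies
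$$\Big|\int F(w^\alpha y)\varphi(y)\,dy\Big|=w^{-\alpha}\Big|\int F(z)\big(\varphi(w^{-\alpha}z)-\varphi(0)\big)dz\Big|\le C\eta\int\frac{\omega_f(\eta|z|)}{1+z^2}dz.$$
By dominated convergence, this is $o((n\epsilon)^{-\alpha})$ uniformly as $n\epsilon\to\infty$. The same is true of $1/(n\epsilon)$, which proves (5). $\square$

### A.5 PROOF OF THEOREM 3.2

Almost surely, the vector $(n\pi_n(i))_{i\in I}$ visits any given nonempty open subset of $(0,\infty)^I$ infinitely often. Otherwise, conditioning on no visit after some fixed time would contradict Theorem 3.1, whose limit has a positive density. Together with (1), this proves the first claim.

For the second claim, fix $i\in I$ and $\eta>0$. We show that infinitely many draws have $mp_m\le\eta$. If not, the conditional Borel–Cantelli lemma gives $\sum_mq_m\mathbf 1\{mp_m\le\eta\}<\infty$. However, $np_n\in(\eta/8,\eta/4)$ infinitely often. For such a late $n$, Lemma 3.1(i) keeps $p_m\in[p_n/2,2p_n]$ up to and including the time of the next draw. That draw must therefore come after $2n$, and the times in $[n,2n]$ add at least $c\eta$ to the sum. This is a contradiction.

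Each late draw with $mp_m\le\eta$ has $p_m\le\epsilon_m$. With conditional probability bounded below, it is clean and has $|\tilde A|\ge c$, so this happens infinitely often. If $N_m\le M$, such a draw has $|y|\ge c\epsilon_m/p_m\to\infty$. By (4) and $m\epsilon_m^2\to0$,
$$G_{m+1}\ge cp_{m+1}\ge c\min\{\epsilon_m^2/p_m,1\}\ge c\,m\epsilon_m^2/\eta$$
for large $m$, with $c$ independent of $\eta$. Letting $\eta\to0$ and then $M\to\infty$ proves the second claim.

Finally, (9) shows that $G_m\mathbf 1_{\sigma>m}+C\sum_{l=m}^{2n}\epsilon_l^2$ is a nonnegative supermartingale for $n\le m\le2n$. By Lemma 3.2(a), its initial mean is at most $Cn\epsilon_n^2$ for large $n$. It therefore exceeds $n\epsilon_n^2\log^{3/2}n$ with probability at most $C\log^{-3/2}n$, which is summable along $n=2^j$. Hence $G_n=O(n\epsilon_n^2\log^{3/2}n)$ almost surely on $\{\sigma=\infty\}$. By Lemmas 3.1(i) and 3.2, this event can be given probability arbitrarily close to one. $\square$
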